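# Markdown Pricing of Many Products Under Unknown Demand

Claude

*Autonomous unpublished manuscript*

A seller who never raises prices cannot undo an experiment. For a single product with unknown demand, the cost of this restriction is well understood. Retailers, however, mark down whole product lines, and a discount on one item moves the demand for the others. The existing regret guarantees do not cover such cross-price effects.

We consider markdown pricing of $n$ products when the revenue function is nonparametric and only noisy total revenue is observed. We show that if revenue is supermodular in the prices, a standard model of substitution, then the minimax regret has *the same exponent for every $n$*. Up to logarithms, it is $T^{3/4}$ for Lipschitz unimodal revenue, $T^{(2s+1)/(3s+1)}$ under smoothness of order $s$, $T^{2/3}$ for smooth concave revenue and $\sqrt T$ for smooth strongly concave revenue.

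We also prove a converse. Every twice continuously differentiable cross-price effect that is not supermodular forces linear regret on some unimodal instances, even if the seller knows that effect.

Key words: dynamic pricing, markdown pricing, multi-product pricing, supermodularity, multi-armed bandits

## 1. Introduction

Most demand-learning policies move prices in both directions, while many sellers are only willing to lower them. Chen (2021) and Jia et al. (2021) showed that for one product with Lipschitz unimodal revenue, the best such *markdown* policy has regret $\tilde\Theta(T^{3/4})$. Jia et al. (2022) then examined how further structure on the demand changes this rate.

With one product, the seller passes through the prices in a fixed order and decides only how fast to move and when to stop. With several products, she must also decide which price to cut. She sees the revenue along a single monotone curve in an $n$-dimensional box, and every step discards price vectors that she has never come near. This raises a first question:

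> Q1) Which cross-price effects allow a markdown policy to achieve sublinear regret?

Even when learning is possible, one may expect it to slow down as $n$ grows. On Lipschitz unimodal functions of $n$ variables, even an *unconstrained* learner suffers regret of order $T^{(n+1)/(n+2)}$, because the usual hard instances have a single bump (Bubeck et al. 2011).

The markdown constraint adds a difficulty of its own. Let $x_i$ be the discount on product $i$, and suppose the revenue is, up to a constant,
$$\min\{x_1,x_2\}-\tfrac14(x_1+x_2)-x_3 .$$
A natural policy takes the products in turn and discounts each until revenue falls by a tolerance $\delta$. Products 1 and 2 must advance together, which takes about $1/\delta$ turns. Each turn also adds about $\delta$ to $x_3$, which should have stayed at zero. The policy thus loses a constant per round forever, however small $\delta$ is. Hence our second question:

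> Q2) Must the regret exponent deteriorate with the number of products?

We answer the first question with supermodularity, and the second in the negative.

### 1.1. Our Contributions.

1. **A Policy With the Single-Product Exponent:** Our Nested Search policy has regret $\tilde O(T^{(2s+1)/(3s+1)})$ on supermodular unimodal revenue with smoothness of order $s\ge1$, for every $n$. This is tight. The key is a *reset* property: if the seller freezes each price in turn and searches over the others, then the losses from all earlier overshoots disappear from the error bound.

2. **Tight Bounds Under Concavity:** For smooth concave revenue the minimax regret is $\tilde\Theta(T^{2/3})$. Under strong concavity it is $\tilde\Theta(\sqrt T)$.

3. **Necessity of Supermodularity:** A $C^2$ interaction among the prices permits sublinear regret for all price ranges and all own-price effects that keep revenue Lipschitz and unimodal if and only if it is supermodular.

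Our bounds are tight in $T$, and we do not claim tightness in $n$. The analysis of Nested Search loses a factor of order $4^n n!$. We obtain polynomial dependence on $n$ in the strongly concave case, and for all smooth unimodal revenue at the larger exponent $5/6$. Whether it can always be combined with the optimal exponent remains open.

Section 2 gives the model, and Section 3 states the policies and results. Sections 4, 5 and 6 contain the proofs for unimodal, concave and non-supermodular revenue.

### 1.2. Previous Work

**Dynamic Pricing:** Without monotonicity, multi-product demand learning was studied by Besbes and Zeevi (2012) and Keskin and Zeevi (2014), among others. For markdown pricing of one product, Jia et al. (2021) also obtained $\tilde O(T^{5/7})$ for twice differentiable revenue. Jia et al. (2022) treated parametric families, and obtained the exponent $(2s+1)/(3s+1)$ for unimodal curves that are flat to order $s$ at the peak. Our $s$ measures smoothness, and we require no flatness.

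**Multi-armed Bandits (MAB):** The closest work is Salem et al. (2021), which builds on the fairness notion of Gupta and Kamble (2019). They allow several monotone coordinates, with constraints on their differences, and prove $\tilde O(\sqrt T)$ regret. Their cost is *separable*, smooth and convex, satisfies a Polyak–Łojasiewicz inequality, and is observed coordinate by coordinate. They list the noisy smooth convex case as open. Theorem 4 shows that $\sqrt T$ is unattainable there. To our knowledge, no earlier regret bound covers monotone actions with nonparametric interactions.

**Supermodular Optimization:** Monotone adjustment processes on lattices are classical (Topkis 1998) and underlie iterative auctions (Ausubel 2006, Murota et al. 2016). These processes rely on exact best responses or demand reports to select each move. Algorithms for submodular minimization (Hazan and Kale 2012, Bach 2019) may query points in any order. Here every query is itself an irreversible move.

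We borrow several tools:

- Lemma 1 is a quantitative form of a standard lattice argument (Topkis 1998).
- Recursion by freezing a coordinate appears in algorithms for Tarski fixed points (Dang et al. 2020).
- The move-to-front rule comes from list update (Sleator and Tarjan 1985).
- The determinant argument in Lemma 4 is standard (Russo and Van Roy 2013).
- Lemma 2 follows the lower-bound method of Chen (2021) and Jia et al. (2021).
- Theorem 5 is in the spirit of the necessity results of Milgrom and Shannon (1994).

## 2. Model and Assumptions

There are $n$ products in unlimited supply and $T$ rounds. We scale each price range to $[0,1]$ and work with the vector of *discounts* $x=\mathbf 1-p$. In round $t$ the seller posts $x_t\in[0,1]^n$ and observes the total revenue $f(x_t)+\xi_t$, where $f$ is unknown. A *markdown policy* satisfies $x_1\le x_2\le\dots\le x_T$ coordinatewise. It may be randomized and may depend on $T$.

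We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum, $[a,b]$ for the box $\{x:a\le x\le b\}$, and $\operatorname{gap}(x)=\max f-f(x)$.

**Definition 1 (Regret).** The regret of a policy $\pi$ on a family $\mathcal F$ is
$$\operatorname{Reg}(\pi,\mathcal F)=\sup_{f\in\mathcal F}\ \mathbb E\sum_{t=1}^T\operatorname{gap}(x_t).$$

### 2.1. Assumptions

**Assumption 1: Lipschitz Revenue.** For all $x,y$, we have $|f(x)-f(y)|\le\|x-y\|_1$. In particular, every gap is at most $n$.

Larger constants, here and in the smoothness conditions below, are handled by rescaling the revenue.

**Assumption 2: Supermodularity.** For all $x,y$, we have $f(x\vee y)+f(x\wedge y)\ge f(x)+f(y)$.

This condition reads the same in prices and in discounts. For differentiable $f$, it says that $\partial_if$ is nondecreasing in $x_j$ for $j\ne i$: discounting one product makes it more attractive to discount another.

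It holds whenever the demand for product $i$ has the form $a_i(p_i)+\sum_{j\ne i}b_{ij}(p_j)$ with nondecreasing $b_{ij}$. This includes linear demand for substitutes. It also allows a segment of customers who buy whichever product is cheapest, which adds a multiple of the nonsmooth term $\min_ip_i$. Multinomial logit revenue need not be supermodular, and is not covered.

**Assumption 3: Unimodality.** For all distinct $u\le v$, there is a point $w\in[u,v]\setminus\{u,v\}$ with $f(w)\ge\min\{f(u),f(v)\}$.

On a line parallel to an axis this is ordinary unimodality, meaning that the inequality holds for *every* $w\in[u,v]$. Otherwise, the endpoints of a maximal interval in $[u,v]$ on which $f<\min\{f(u),f(v)\}$ would violate the assumption.

Every quasiconcave function satisfies Assumption 3. So does every separable sum of unimodal functions, since two other opposite corners of $[u,v]$, when they exist, have total value $f(u)+f(v)$. Without some such assumption, regret is linear even for one product (Jia et al. 2021).

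**Assumption 4: Subgaussian Noise.** Given the past and $x_t$, we have $\mathbb E[e^{\lambda\xi_t}]\le e^{\lambda^2/2}$ for all $\lambda$. Our lower bounds use independent standard Gaussian noise.

To *measure $x$ to accuracy $\alpha$* is to post $x$ for $\lceil6\alpha^{-2}\log T\rceil$ rounds and average the revenue. With probability at least $1-2T^{-2}$, every completed measurement has error at most its accuracy. The complementary event contributes at most $2n/T$ to the regret, so our upper-bound proofs assume that all measurements are accurate. A policy is cut off at round $T$. In the analysis we let it run to completion, with exact measurements from that round on.

### 2.2. Families of Revenue Functions

**Definition 2 (Families).** For an integer $s\ge1$, let $\mathcal U_s$ consist of the functions that satisfy Assumptions 1–3 and whose partial derivatives of orders $0,\dots,s-1$ exist and are 1-Lipschitz in $\|\cdot\|_1$.

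For $\mu\in[0,1]$, let $\mathcal C_\mu$ consist of those $f\in\mathcal U_2$ for which $f(x)+\frac\mu2\|x\|_2^2$ is concave and $\nabla f(x^*)=0$ at some maximizer $x^*$.

Thus $\mathcal U_1$ imposes nothing beyond Section 2.1. The first-order condition in $\mathcal C_\mu$ is the one used by Jia et al. (2022). The notation $\tilde O$ hides powers of $\log T$ and factors that depend on $n$, $s$ and $\mu$.

### 2.3. Measuring Overshoot

**Definition 3 (Overshoot).** For $a\le b$, the overshoot of the move from $a$ to $b$ is
$$\ell(a,b)=\max_{w\in[a,b]}f(w)-f(b).$$

Overshoot involves only the box between $a$ and $b$. Supermodularity turns it into a bound on everything that the move gives up.

**LEMMA 1.** *Let $f$ be supermodular and $a\le b\le c$.*

1. *For every $w\ge a$, we have $f(w\vee b)\ge f(w)-\ell(a,b)$.*
2. *We have $\ell(b,c)\le\ell(a,c)\le\ell(a,b)+\ell(b,c)$.*

*Proof.* We have $f(w\vee b)\ge f(w)+f(b)-f(w\wedge b)$ and $w\wedge b\in[a,b]$, which gives part 1. The first inequality of part 2 follows from $[b,c]\subseteq[a,c]$. For the second, apply part 1 to $w\in[a,c]$ and note that $w\vee b\in[b,c]$. □

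## 3. Policies and Results

### 3.1. Unimodal Families

Nested Search moves a point $x$ upward in steps of length $\delta$. On its first visit to a point it obtains an estimate $\hat f(x)$ with error at most $\delta$. For $s=1$, one could simply measure every visited point. For larger $s$, most estimates are extrapolated from earlier measurements and use no selling time. Section 4.1 specifies this step.

Let $c_1=6$ and $c_k=4kc_{k-1}+4$. Dividing the recursion by $4^kk!$ shows that $c_k\le2\cdot4^kk!$.

---

**Algorithm 1** Nested Search Policy (NS).

*Input:* a tolerance $\delta$ and a starting point, by default $0$.

Run Search($\{1,\dots,n\}$), and post its final point in all remaining rounds.

**Search($\{i\}$).** While $x_i<1$:

1. Set $x_i\leftarrow\min\{x_i+\delta,1\}$.
2. Return if $\hat f(x)<\hat f(u)-2\delta$ for some earlier point $u$ of this call, including its starting point.

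**Search($S$), for $|S|=k\ge2$.** Let $z^0$ be the current point. In *cycle* $r=1,2,\dots$:

1. For each $j\in S$ in turn, run Search($S\setminus\{j\}$). Let $z^r$ be the point reached.
2. Return if $z^r_i=1$ for all $i\in S$, or if $\hat f(z^r)<\max_{r'<r}\hat f(z^{r'})-(kc_{k-1}+2)\delta$.

---

**THEOREM 1 (Upper Bound for Unimodal Families).** *For all $n,s\ge1$, Nested Search with $\delta=T^{-s/(3s+1)}$ satisfies*
$$\operatorname{Reg}(\mathrm{NS},\mathcal U_s)=\tilde O\big(T^{\frac{2s+1}{3s+1}}\big).$$
*In particular, its regret is $\tilde O(T^{3/4})$ under Assumptions 1–4 alone.*

**THEOREM 2 (Lower Bound for Unimodal Families).** *For all $n,s\ge1$, every markdown policy has regret $\Omega\big(T^{(2s+1)/(3s+1)}\big)$ on $\mathcal U_s$.*

Sellers often limit the differences between their discounts. Since Theorem 1 permits kinks, such limits can be absorbed into the revenue function. This gives a guarantee under constraints of the kind studied by Salem et al. (2021), without separability, smoothness or curvature.

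**COROLLARY 1 (Constraints Between Prices).** *Let $K=\{x\in[0,1]^n:x_i\ge x_j-b_{ij}\text{ for all }i\ne j\}$, where the $b_{ij}\ge0$ are known. There is a markdown policy that stays in $K$ and has regret $\tilde O(T^{3/4})$ against the best point of $K$, for every concave $f\in\mathcal U_1$.*

### 3.2. Concave Families

Nested Search may spend a long time refining some prices while another is still far too high. Under concavity, a large gap implies a large slope in some product, and the next policy exploits such slopes first. It probes the most recently successful products before the others, which limits the number of wasted probes.

---

**Algorithm 2** Move-to-Front Policy (MTF).

*Input:* a final threshold $\gamma=2^{1-J}$ for an integer $J\ge1$.

Let $\eta$ be the largest power of 2 that is at most $\gamma/(n+J)$. Start at $x=0$, with the products in a list. For each *stage* $g=1,\frac12,\dots,\gamma$, repeat the following *scan* until some scan has no success.

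Go down the list, skipping products with $x_i=1$, and *probe* each product $i$:

1. Measure $x$, raise $x_i$ by $\eta$, and measure again, both times to accuracy $g\eta/4$.
2. If the measured increase is at least $3g\eta$, the probe *succeeds*. In that case *jump* to $x_i\leftarrow\min\{x_i+g,1\}$, move $i$ to the front of the list, and end the scan.

After the last stage, post the final point in all remaining rounds.

---

Below, $\gamma$ is always rounded up to a power of 2.

**THEOREM 3 (Upper Bounds for Concave Families).**

1. *Run MTF with $\gamma=T^{-1/6}$, and then run NS from its final point with $s=2$ and $\delta=\gamma^2$. This policy has regret $\tilde O(T^{2/3})$ on $\mathcal C_0$.*
2. *For $\mu>0$, MTF with $\gamma=T^{-1/4}$ has regret at most $\operatorname{poly}(n,1/\mu,\log T)\sqrt T$ on $\mathcal C_\mu$.*

**THEOREM 4 (Lower Bounds for Concave Families).** *For every $n$, every markdown policy has regret $\Omega(T^{2/3})$ on $\mathcal C_0$, and $\Omega(\sqrt T)$ on $\mathcal C_\mu$ for each $\mu\in(0,1]$.*

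Algorithm 2 also gives a bound that is polynomial in $n$ without concavity.

**PROPOSITION 1.** *Some markdown policy has regret at most $\operatorname{poly}(n,\log T)\,T^{5/6}$ on $\mathcal U_2$.*

Table 1 summarizes the minimax rates.

| Revenue | Previously known | This work, supermodular, every $n$ |
|---|---|---|
| Lipschitz, unimodal | $\tilde\Theta(T^{3/4})$ for $n=1$ | $\tilde\Theta(T^{3/4})$ |
| Smooth of order $s$, unimodal | $\tilde\Theta(T^{5/7})$ for $n=1$, $s=2$ | $\tilde\Theta(T^{(2s+1)/(3s+1)})$ |
| Smooth, concave | between $\sqrt T$ and $T^{5/7}$ for $n=1$ | $\tilde\Theta(T^{2/3})$ |
| Smooth, strongly concave | $\tilde\Theta(\sqrt T)$ if separable | $\tilde\Theta(\sqrt T)$ |

Table 1 **Minimax regret of markdown pricing.**

### 3.3. Non-Supermodular Families

Write the revenue as $H(x)+\sum_iu_i(x_i)$, where $H$ carries the cross-price effects and the $u_i$ are own-price effects. Call $H$ *learnable* if, for every box $B\subseteq[0,1]^n$ of admissible discounts and every $L$, the family of $L$-Lipschitz unimodal functions of this form on $B$ admits markdown policies with regret $o(T)$. The policies may depend on $H$, and $B$ may fix some of the prices.

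**THEOREM 5 (Dichotomy).** *A function $H\in C^2([0,1]^n)$ is learnable if and only if it is supermodular. If it is supermodular, each of these families admits regret $\tilde O(T^{3/4})$. If it is not, one of them contains two functions, each with a single local maximum, on which every markdown policy has worst-case regret $\Omega(T)$.*

*Moreover, for $n=2$ there are two strongly concave functions with Lipschitz gradients on which every markdown policy has worst-case regret $\Omega(T)$.*

### 3.4. A Key Tool For Lower Bounds

Theorems 2 and 4 need only one unknown product. Given functions of $x_1$, we add the known term $-\frac12\sum_{i\ge2}x_i^2$. This preserves membership in our families, reveals nothing, and can only increase gaps. It therefore suffices to treat $n=1$.

**LEMMA 2.** *Let $0=\theta_0<\dots<\theta_N\le1$, and let $f_0,\dots,f_N$ be functions on $[0,1]$. Suppose that $f_0$ has gap at least $\Delta$ on $[0,\theta_N]$, and that for each $k\ge1$:*

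- *$f_k=f_0$ on $[0,\theta_{k-1}]$, and $|f_k-f_0|\le5\varepsilon$ on $(\theta_{k-1},\theta_k]$;*
- *$f_k$ has gap at least $\varepsilon$ on $(\theta_k,1]$.*

*Then every markdown policy has regret at least $\frac1{25}\min\{\varepsilon T,\ \Delta T,\ \Delta N/\varepsilon^2\}$ on this family.*

*Proof.* Let $R$ be the regret. We may assume $R\le\min\{\varepsilon,\Delta\}T/8$. Let $E_k$ be the event that the discount exceeds $\theta_k$ by round $\lceil T/2\rceil$. By monotonicity, $\mathbb P_k(E_k)\le1/4$ and $\mathbb P_0(E_k)\ge3/4$.

The event $E_k$ is determined by the policy's randomness and the observations made at discounts up to $\theta_k$. Let $\tau_k$ count the rounds spent in $(\theta_{k-1},\theta_k]$. By the chain rule, the divergence between the laws of these observations under $f_0$ and $f_k$ is at most $\frac{25}2\varepsilon^2\,\mathbb E_0\tau_k$. By Pinsker's inequality it is at least $1/2$. Hence $R\ge\Delta\sum_k\mathbb E_0\tau_k\ge\Delta N/(25\varepsilon^2)$. □

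## 4. Unimodal Families

### 4.1. Upper Bound

Fix $f\in\mathcal U_1$. A call Search($S$) that starts at $a$ moves in the box
$$Q(S,a)=\{x\in[a,\mathbf 1]:x_i=a_i\text{ for }i\notin S\}.$$
By supermodularity, the maximizers of $f$ on this box are closed under $\vee$. They form a compact set, so there is a greatest one, which we denote by $m(S,a)$.

We first show that this point can be reached with no overshoot at all. The policy never finds such a path, which is used only in the analysis.

**LEMMA 3 (Ridge).** *There is a continuous nondecreasing path from $a$ to $m=m(S,a)$ on which every point $y$ satisfies $\ell(a,y)=0$.*

*Proof.* Let $Z=\{y\in[a,m]:\ell(a,y)=0\}$. This set contains $a$ and $m$. It is compact, because $\ell(a,y)=\max_{w\ge a}f(w\wedge y)-f(y)$ is continuous in $y$.

We claim that between any distinct $u\le v$ in $Z$ lies a third point of $Z$. Since $v\in Z$, we have $f(v)\ge f(u)$. Assumption 3 then gives $w\in[u,v]\setminus\{u,v\}$ with $f(w)\ge f(u)$. So $f$ has a maximizer $w'\ne u$ on $[u,w]$, and $w'\ne v$ because $w'\le w$. As $\ell(u,w')=0$, Lemma 1 gives $\ell(a,w')=0$. This proves the claim.

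Let $\Gamma$ be a maximal totally ordered subset of $Z$. It contains $a$ and $m$. It is compact, because its closure is also totally ordered. The map $y\mapsto\|y\|_1$ is an order-preserving isometry from $\Gamma$ onto a compact subset of $\mathbb R$. If that subset had a gap, the claim would let us enlarge $\Gamma$. It is therefore an interval, and the inverse map is the required path. □

The next proposition is the core of the paper. It allows arbitrary errors of size $\delta$, and its bound does not depend on the number of cycles.

**PROPOSITION 2.** *Suppose $|\hat f-f|\le\delta$ at every visited point. A call Search($S$) with $|S|=k$, started at $a$, terminates and has the following properties:*

- *(i) every point $x$ that it visits satisfies $\ell(a,x)\le c_k\delta$;*
- *(ii) its final point is at least $m(S,a)$.*

*Consequently, the revenue at its final point is at least $\max_{Q(S,a)}f-c_k\delta$.*

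*Proof.* We use induction on $k$ and write $m=m(S,a)$. Every cycle contains a call on each singleton of $S$, and such a call raises its coordinate by $\delta$ or leaves it at 1. This gives termination.

**The case $k=1$.** Suppose a step is taken from $x'$ to $x$. The test did not fire at $x'$, so $f(x')\ge f(u)-4\delta$ for all earlier points $u$ of the call. These points are at most $\delta$ apart, so $\ell(a,x')\le5\delta$. Since $\ell(x',x)\le\delta$, Lemma 1 gives (i).

If the call ends with its coordinate at 1, then (ii) is immediate. Otherwise its final point $x$ satisfies $f(x)<f(u)\le f(m)$ for some earlier $u$. Unimodality on the line then excludes $x\in[u,m]$, so $x\ge m$.

**The case $k\ge2$.** Put $c=kc_{k-1}\delta$. A cycle consists of $k$ calls, so the induction hypothesis and Lemma 1 give
$$\ell(z^r,x)\le c\qquad\text{for every point $x$ visited in cycle } r+1. \tag{1}$$

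*Step 1: Catching up.* Let $y\in Q(S,a)$ satisfy $\ell(a,y)=0$. We claim that if cycle $r+1$ takes place, then
$$z^r_j\ge y_j\ \text{ for some } j\in S\quad\Longrightarrow\quad z^{r+1}\ge y. \tag{2}$$
Let $u\ge z^r$ be the point at which this cycle calls Search($S\setminus\{j\}$), and let $m'=m(S\setminus\{j\},u)$. Since $u_j\ge y_j$, the point $m'\vee y$ lies in $Q(S\setminus\{j\},u)$. By Lemma 1, $f(m'\vee y)\ge f(m')$. As $m'$ is the greatest maximizer on that box, we conclude that $m'\ge y$. By (ii) for $k-1$, the call ends at or above $m'$. This proves (2).

*Step 2: The reset.* Suppose $z^r\le m$. Let $y$ be the first point on the path of Lemma 3 with $y\ge z^r$. By continuity, $y_j=z_j^r$ for some $j\in S$. So (2) gives $z^r\le y\le z^{r+1}$. By Lemma 1 and (1),
$$\ell(a,z^{r+1})\le\ell(a,y)+\ell(y,z^{r+1})\le0+\ell(z^r,z^{r+1})\le c. \tag{3}$$
The overshoot of the first $r$ cycles does not enter this bound.

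*Step 3: The call does not stop early.* Let $r^*$ be the first index with $z^{r^*}\not\le m$, or $\infty$ if there is none. By (3), $\ell(a,z^r)\le c$ for every $r\le r^*$ that is reached. For these $r$ and all $r'<r$, we have $\hat f(z^r)\ge\hat f(z^{r'})-c-2\delta$, so the test on $\hat f$ does not fire.

If cycle $r^*+1$ takes place, then (2) with $y=m$ gives $z^{r^*+1}\ge m$. Hence the test can fire only at points above $m$. The other way to return is at the top corner of $Q(S,a)$, which is also above $m$. This proves (ii).

*Step 4: The call does not stop late.* We claim that $\ell(a,z^r)\le3c+4\delta$ whenever a cycle starts from $z^r$. For $r\le r^*$ this was shown in Step 3.

For $r=r^*+1$, Lemma 1 and (1) give the bound $2c$. Since $m\le z^{r^*+1}$, it follows that $f(z^{r^*+1})\ge f(m)-2c$.

For larger $r$, the test did not fire at $z^r$, so
$$f(z^r)\ge f(z^{r^*+1})-c-4\delta\ge f(m)-3c-4\delta.$$
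Since $m$ maximizes $f$ on $Q(S,a)$, the claim follows.

Adding (1), every visited point satisfies $\ell(a,x)\le4c+4\delta=c_k\delta$. This proves (i). □

**Computing the estimates.** Let $T^{-1/2}\le\delta\le1$, and let $q$ be the number of monomials of degree less than $s$ in $n$ variables. Set
$$M=\lceil2q\log_2T\rceil,\qquad\sigma=\frac{\delta}{10\sqrt M}.$$
Divide the cube into the *layers* $\{x:j\sigma^{1/s}\le\|x\|_1<(j+1)\sigma^{1/s}\}$, for $j=0,1,\dots$. The first point $x^0$ visited in a layer is measured to accuracy $\sigma$.

At a later point $x$ of the same layer, let $\mathcal V$ be the set of polynomials in $x-x^0$ of degree less than $s$ that meet two conditions. Their nonconstant coefficients lie in $[-1,1]$, and they are within $2\sigma$ of every measurement made in this layer.

If $\mathcal V$ is nonempty and its values at $x$ differ by at most $\delta/2$, take any of these values as $\hat f(x)$, without posting $x$. Otherwise, measure $x$ to accuracy $\sigma$. This test amounts to two linear programs. The posted points form a subsequence of the visited points, so NS is a markdown policy.

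**LEMMA 4.** *Let $f\in\mathcal U_s$, and let $T$ be large enough in terms of $n$ and $s$. Then $|\hat f-f|\le\delta$ at every visited point, and the measurements take $\tilde O(\delta^{-2-1/s})$ rounds in total.*

*Proof.* The visited points are ordered, so any two in the same layer are within $\ell_1$-distance $\sigma^{1/s}$. At such points, the Taylor polynomial of $f$ at $x^0$ of degree $s-1$ is within $\sigma$ of $f$. It therefore belongs to $\mathcal V$, and every extrapolated estimate has error at most $\delta/2+\sigma\le\delta$.

Suppose that $M+1$ points $x^0,\dots,x^M$ of one layer are measured. Let $\psi_k\in[0,1]^q$ be the vector of monomials in $x^k-x^0$, and let $V_k=\sigma^2I+\sum_{l<k}\psi_l\psi_l^\top$.

For $1\le k\le M$, two members of $\mathcal V$ differed by more than $\delta/2$ at $x^k$. Their difference has a coefficient vector $\beta\in[-2,2]^q$ with $|\beta^\top\psi_l|\le4\sigma$ for $l<k$. Hence
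$$\beta^\top V_k\beta\le(4q+16M)\sigma^2\le\delta^2/5<(\beta^\top\psi_k)^2 .$$
By the Cauchy–Schwarz inequality, $\psi_k^\top V_k^{-1}\psi_k\ge1$, so $\det V_{k+1}\ge2\det V_k$. Bounding the last determinant through its trace gives
$$T^{2q}\le2^M\le\big(1+(M+1)\sigma^{-2}\big)^q\le\big(1+100M(M+1)T\big)^q,$$
which is false for large $T$.

Thus each of the at most $n\sigma^{-1/s}+1$ layers contains at most $M$ measured points. Each measurement takes $\lceil6\sigma^{-2}\log T\rceil$ rounds. □

**Proof of Theorem 1.** Each round of measurement costs at most $n$. By Proposition 2, each later round costs at most $c_n\delta$. By Lemma 4, the regret is $\tilde O(\delta^{-2-1/s})+c_n\delta T$. The choice $\delta=T^{-s/(3s+1)}$ gives the claim. □

**Proof of Corollary 1.** Let $d_{ij}$ be the shortest-path distances for the arc lengths $b_{ij}$, with $d_{ii}=0$. The least point of $K$ above $x$ is given by $\bar x_i=\max_j(x_j-d_{ij})$. It is nondecreasing and $n$-Lipschitz in $x$. By Assumption 1,
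$$\tilde f(x):=f(\bar x)-\|\bar x-x\|_1=\max\Big\{f(y)-\sum_i(y_i-x_i):\ y\in K,\ y\ge x\Big\}.$$
The first expression shows that $\tilde f$ is $(2n+1)$-Lipschitz, and the second shows that it is concave. It is also supermodular, since $\bar x\vee\bar x'$ and $\bar x\wedge\bar x'$ are feasible in the maximum for $x\vee x'$ and $x\wedge x'$, respectively.

Run NS on $\tilde f/(2n+1)$. Whenever it asks for $x$, post $\bar x$ and subtract the known penalty from the observation. Since $\max\tilde f=\max_Kf$ and $f(\bar x)\ge\tilde f(x)$, Theorem 1 gives the claim. □

### 4.2. Lower Bound

**Proof of Theorem 2.** Let $h=T^{-1/(3s+1)}$, $N=\lfloor1/(2h)\rfloor$ and $\theta_k=kh$. Define
$$f_0(x)=\frac{(x-\frac12)_+^s}{s!},\qquad f_k(x)=-\frac{(x-\theta_{k-1})_+^s}{s!}\quad(1\le k\le N).$$
These functions are monotone and belong to $\mathcal U_s$. Lemma 2 applies with $\varepsilon=h^s/s!$ and $\Delta=2^{-s}/s!$. It gives regret $\Omega(\min\{h^sT,h^{-2s-1}\})=\Omega(T^{(2s+1)/(3s+1)})$. □

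## 5. Concave Families

### 5.1. Upper Bound

We view each probe and each jump as a continuous motion of one coordinate. The next lemma does not use concavity.

**LEMMA 5.** *Let $f$ be supermodular, with 1-Lipschitz first partial derivatives. Under MTF:*

1. *for every $y\ge\gamma\mathbf 1$ and every visited point $x$, we have $f(y\vee x)\ge f(y)$;*
2. *at the end of stage $g$, we have $\partial_if(x)\le5g$ for all $i$ with $x_i<1$;*
3. *a stage $g$ with $A$ jumps takes $O\big(n(A+1)(g\eta)^{-2}\log T\big)$ rounds, and $A\le n/g$.*

*Proof.* All coordinates remain multiples of $\eta$, so every probe stays in the cube. The measured increase divided by $\eta$ is within $g/2+\eta\le g$ of $\partial_if$ at the end of the probe. Hence $\partial_if\ge2g$ after a success, and $\partial_if\le4g$ after a failure.

The last scan of a stage moves a total distance of at most $n\eta\le g$, which gives part 2. Each scan has at most $n$ probes, and each product jumps at most $1/g$ times in the stage, which gives part 3.

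For part 1, consider a period in which product $i$ has no success. Each of its failed probes belongs to a scan of one of two kinds:

- The scan ends a stage. This happens at most $J$ times.
- The scan ends with the success of a product behind $i$ in the list. This pushes $i$ back by one place, and so happens at most $n-1$ times.

Counting the next successful probe as well, probes raise $x_i$ by at most $(n+J)\eta\le\gamma$ before its first jump, between consecutive jumps, and after its last jump.

Throughout a jump of product $i$, we have $\partial_if\ge g\ge\gamma$. Afterwards, moves of other products cannot decrease $\partial_if$, by supermodularity. The probes of $i$ before its next jump decrease it by at most $\gamma$. Therefore $\partial_if(x)\ge0$ whenever coordinate $i$ is moving and $x_i>\gamma$.

Now follow $f(y\vee x)$ as coordinate $i$ moves. It is constant while $x_i\le y_i$. When $x_i>y_i\ge\gamma$, its derivative is $\partial_if(y\vee x)\ge\partial_if(x)\ge0$. Its initial value is $f(y)$, which proves part 1. □

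**Proof of Theorem 3.** Since $\nabla f(x^*)=0$, every point $x$ satisfies
$$\tfrac\mu2\|x-x^*\|_2^2\le\operatorname{gap}(x)\le\tfrac12\|x-x^*\|_1^2. \tag{4}$$
Let $y=x^*\vee\gamma\mathbf 1$. By (4) and Lemma 5, every point $x$ visited by MTF satisfies
$$\operatorname{gap}(y\vee x)\le n^2\gamma^2. \tag{5}$$

Let $z$ be the point at the end of stage $g$, and put $d=(y\vee z)-z\ge0$. Note that $d_i=0$ when $z_i=1$. By concavity and Lemma 5, $f(y\vee z)-f(z)\le\sum_i(5gd_i-\frac\mu2d_i^2)$. Together with (5), this yields
$$\operatorname{gap}(z)\le6n^2g,\qquad\text{and}\qquad\operatorname{gap}(z)\le14n^2g^2/\mu\ \text{ if }\mu>0. \tag{6}$$

*Part 1.* Let $x$ be visited in a stage $g<1$, and let $z$ be the end point of stage $2g$. Part 1 of Lemma 5, applied to $z\vee\gamma\mathbf 1$, gives $f(x\vee\gamma\mathbf 1)\ge f(z\vee\gamma\mathbf 1)$. Hence $f(x)\ge f(z)-2n\gamma$, and (6) gives $\operatorname{gap}(x)\le14n^2g$. The same bound holds trivially for $g=1$.

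Stage $g$ takes $\tilde O(g^{-3}\gamma^{-2})$ rounds, so it costs $\tilde O(g^{-2}\gamma^{-2})$. All stages together cost $\tilde O(\gamma^{-4})$.

Nested Search now starts at a point $a$ with $\operatorname{gap}(a)\le6n^2\gamma$. By Proposition 2(i), every point that it visits has gap at most $6n^2\gamma+c_n\gamma^2$. By Lemma 4 it takes $\tilde O(\gamma^{-5})$ rounds, so it also costs $\tilde O(\gamma^{-4})$.

By Proposition 2, its final point has revenue at least $f(y\vee a)-c_n\gamma^2$. By (5), this point has gap at most $(n^2+c_n)\gamma^2$. The total regret is $\tilde O(\gamma^{-4}+\gamma^2T)=\tilde O(T^{2/3})$.

*Part 2.* With $x$ and $z$ as in Part 1, we have $z\le x\le y\vee x$. By (4), (5) and (6), both $z$ and $y\vee x$ lie within Euclidean distance $11ng/\mu$ of $x^*$. So $\|x-x^*\|_\infty\le11ng/\mu$ throughout stage $g$, and again this is trivial for $g=1$.

It follows that the stage has $O(n^2/\mu)$ jumps. By (4), each of its rounds costs $O(n^4g^2/\mu^2)$. By Lemma 5, the stage costs $O(n^7\mu^{-3}\eta^{-2}\log T)$.

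There are $J=O(\log T)$ stages, and $\eta^{-1}\le2(n+J)/\gamma$. By (6), the remaining rounds cost at most $14n^2\gamma^2T/\mu$. The choice $\gamma=T^{-1/4}$ gives the claim. □

**Proof of Proposition 1.** Let $\gamma=T^{-1/6}$. Run MTF on $f^+(x)=f(x)+6\gamma\|x\|_1$ by adding the known term to each observation. By Lemma 5, its final point $x$ satisfies $\partial_if(x)\le-\gamma$ whenever $x_i<1$. So every point $x'\ge x$ that is distinct from $x$ and close enough to it has $f(x')<f(x)$.

Let $m$ be the greatest maximizer of $f$. As $y$ follows the path of Lemma 3 from $0$ to $m$, the point $x\vee y$ moves continuously from $x$ to $x\vee m$. By Lemma 1, $f(x\vee y)\ge f(x)$ throughout. This point therefore never leaves $x$, which means that $x\ge m$.

Part 1 of Lemma 5 now gives $f^+(x\vee\gamma\mathbf 1)\ge f^+(m\vee\gamma\mathbf 1)$, and hence $\operatorname{gap}(x)\le8n\gamma$. By part 3, the stages take $\operatorname{poly}(n,\log T)\gamma^{-5}$ rounds. The regret is at most $\operatorname{poly}(n,\log T)(\gamma^{-5}+\gamma T)$. □

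### 5.2. Lower Bound

**Proof of Theorem 4.** For $\mathcal C_0$, let $h=T^{-1/6}$, $N=\lfloor1/(6h)\rfloor$ and $\theta_k=3kh$. For large $T$ and $\theta\in[0,3/4]$, the function
$$\phi_\theta(x)=hx-\tfrac12(x-\theta)_+^2$$
belongs to $\mathcal C_0$ and peaks at $\theta+h$. Take $f_0=\phi_{3/4}$ and $f_k=\phi_{\theta_{k-1}}$.

On $(\theta_{k-1},\theta_k]$ these two functions differ by at most $\frac92h^2$. Beyond $\theta_k$, the gap of $f_k$ is at least $2h^2$. On $[0,\frac12]$, the gap of $f_0$ is at least $h/4$. Lemma 2 with $\varepsilon=h^2$ and $\Delta=h/4$ gives regret $\Omega(\min\{h^2T,h^{-4}\})=\Omega(T^{2/3})$.

For $\mathcal C_\mu$, let $h=T^{-1/4}/4$, $N=1$ and $\theta_1=3h$. Take $f_1(x)=-x^2/2$ and $f_0(x)=f_1(x)+4hx$. Lemma 2 with $\varepsilon=3h^2$ and $\Delta=h^2/2$ gives regret $\Omega(\sqrt T)$. □

## 6. Non-Supermodular Families

Without supermodularity, the seller may have to choose which product to discount before she can learn which choice is right.

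**LEMMA 6.** *Let $f_1$ and $f_2$ be functions on a square $[0,b]^2$ that agree on $[0,\rho]^2$. Suppose that $f_1$ has gap at least $c$ on $[0,\rho]^2\cup\{x_2\ge\rho\}$, and that $f_2$ has gap at least $c$ on $[0,\rho]^2\cup\{x_1\ge\rho\}$. Then every markdown policy has regret at least $cT/2$ on $\{f_1,f_2\}$.*

*Proof.* Run the policy on both functions with the same noise and internal randomness. The two runs post the same points up to and including the first point outside $[0,\rho]^2$. One coordinate of that point exceeds $\rho$, and it stays above $\rho$ in both runs. So in every round, the two gaps sum to at least $c$. □

**Proof of Theorem 5.** If $H$ is supermodular, then so is $H+\sum_iu_i$. Theorem 1 applies after rescaling the box and the revenue.

If $H$ is not supermodular, then some mixed partial derivative, say $\partial_{12}H$, is negative at an interior point. Translate this point to the origin and fix all other coordinates. Put $\kappa=-\frac23\partial_{12}H(0)>0$. Choose $\rho>0$ so small that on $B=[0,6\rho]^2$ we have $-2\kappa\le\partial_{12}H\le-\kappa$, and each of $\partial_{11}H$ and $\partial_{22}H$ varies by at most $\kappa/6$. Define
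$$G(x)=H(x_1,x_2)-H(x_1,0)-H(0,x_2)+4\kappa\rho(x_1+x_2)-\frac\kappa{12}(x_1^2+x_2^2),$$
$$f_1(x)=G(x)-5\kappa\rho(x_2-\rho)_+,\qquad f_2(x)=G(x)-5\kappa\rho(x_1-\rho)_+.$$
Both functions are Lipschitz, differ from $H$ by own-price terms, and agree on $[0,\rho]^2$.

They also satisfy Assumption 3. They are concave in each coordinate, which handles points $u\le v$ that differ in one coordinate. If $u$ and $v$ differ in both, then $\partial_{12}H<0$ implies that the other two corners of $[u,v]$ have total value at least that of $u$ and $v$. One of those corners serves as $w$.

To locate the local maxima of $f_1$, note that
$$\partial_1G\ge4\kappa\rho-2\kappa x_2-\kappa x_1/6,\qquad\partial_2G\le4\kappa\rho-\kappa x_1 .$$
These bounds have three consequences:

- $f_1$ is strictly decreasing in $x_2$ where $x_2>\rho$;
- $f_1$ is strictly increasing in $x_1$ where $x_2\le\rho$;
- $f_1$ is strictly decreasing in $x_2$ on the edge $x_1=6\rho$.

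Its only local maximum is therefore $(6\rho,0)$. By the same argument, the only local maximum of $f_2$ is $(0,6\rho)$. By compactness, Lemma 6 applies with some $c>0$.

For the last statement, let
$$f_1(x)=x_1+x_2-\tfrac1{10}\|x\|_2^2-3(x_1+2x_2-1)_+^2$$
on $[0,1]^2$, and let $f_2(x_1,x_2)=f_1(x_2,x_1)$. Both are strongly concave with Lipschitz gradients. They agree on $[0,\frac13]^2$, where their value is at most $\frac23$.

If $x_2\ge\frac13$ and $w=x_1+2x_2$, then $f_1(x)\le w-\frac13-3(w-1)_+^2\le\frac34$. Since $f_1(1,0)=\frac9{10}$, Lemma 6 applies with $\rho=\frac13$ and $c=\frac3{20}$. □
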